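\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\bs}{\bar\sigma}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\title{A Direct Analysis of STORM without Average Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Jiang et al.\ (2026) showed that stochastic recursive momentum (STORM) keeps the rates of stochastic gradient descent when average smoothness fails. These are $O(T^{-1/4})$ for nonconvex objectives, and $O(\sigma R/\sqrt T)$ and $O(\sigma^2/(\lambda T))$ for the averaged and last iterates of convex and $\lambda$-strongly convex objectives. Their proof uses two auxiliary trajectories and two block-by-block comparisons. We give a short proof that works with the STORM iterates alone. The conditional mean of the estimation error decays geometrically, so its correlation with the iterate is bounded by a geometric sum of past step lengths. The usual descent term absorbs this sum. We recover all the bounds for the same schedules and outputs, with equal or smaller constants. The proof also allows constant momentum for convex objectives, and it reduces the stepsize offset in the strongly convex last-iterate bound from quadratic to linear in the condition number.
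\end{abstract}

\section{Introduction}
We study the problem
\[
 \min_{x\in\R^d}F(x),
\]
in which an $L$-smooth function $F$ is observed through unbiased gradient estimates $g(x,\xi)$ of variance at most $\sigma^2$. Given a deterministic point $x_0$, deterministic stepsizes $\eta_t>0$ and i.i.d.\ samples $\xi_t$, STORM \citep{cutkosky} sets $d_0=g(x_0,\xi_0)$ and iterates
\begin{equation}
 x_{t+1}=x_t-\eta_td_t,\qquad
 d_{t+1}=g(x_{t+1},\xi_{t+1})+\beta\bigl(d_t-g(x_t,\xi_{t+1})\bigr).
 \label{eq:storm}
\end{equation}
The coefficient $\beta\in[0,1)$ is often written $1-a$. The case $\beta=0$ is stochastic gradient descent (SGD).

The usual analysis of STORM needs \emph{average smoothness}, meaning that $g(\cdot,\xi)$ is Lipschitz in mean square. The main result of \citet{jiang} is that STORM still attains the SGD rates without it. The result is stated in four parts, their Theorems 3, 6, 7 and 8. We prove all four from one covariance estimate, Lemma~\ref{lem:cov}.
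\begin{itemize}
\item \underline{For nonconvex objectives}, we insert the estimate into the descent inequality and obtain exactly their bound.
\item \underline{For convex objectives}, one recursion for suffix averages handles both the last iterate and the uniform mean. Their conditions $\beta=1/(T+2)$ and $\eta\le1/(32L)$ relax to $\beta\in[0,1)$ and $\eta\le1/(2L)$.
\item \underline{For strongly convex objectives}, the same recursion turns the weighted-mean bound into the last-iterate bound. Any $\beta\le1/2$ is allowed, and the condition $s\ge4\kappa^2$ on the stepsize offset relaxes to $s\ge4\kappa$, where $\kappa$ is the condition number.
\end{itemize}
Table~\ref{tab} compares the constants. We do not treat their Theorems 1 and 2, which assume average smoothness and which they present as secondary.

\begin{table}[t]
\centering\small
\caption{Constants $(c_1,c_2)$ under the parameter choices of \citet{jiang}. The first row bounds the mean squared gradient norm, and the others bound the expected function gap. The notation is defined in Sections~\ref{sec:ass} and~\ref{sec:main}.}
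\label{tab}
\medskip
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llll}
\toprule
Setting and output & Bound & Jiang et al. & Here\\
\midrule
Nonconvex & $c_1\frac{\Delta_0}{\eta T}+c_2\frac{1+\beta}{(1-\beta)^3}L\eta\sigma^2$ & $(2,1)$ & $(2,1)$\\
Convex, weighted mean & $c_1\frac{R^2}{\eta(T+1)}+c_2\eta\sigma^2$ & $(4,5)$ & $(\frac32,\frac92)$\\
Convex, last or uniform mean & $c_1\frac{R^2}{\eta(T+1)}+c_2\eta\sigma^2$ & $(8\mathrm e,82\mathrm e)$ & $(\frac54,\frac{81}2)$\\
Strongly convex, mean & $c_1\frac{\lambda s(s-1)R^2}{(T+1)(T+2s)}+c_2\frac{\sigma^2}{\lambda(T+s+1)}$ & $(2,19)$ & $(1,15)$\\
Strongly convex, last & $c_1\frac{\lambda(s+1)^2R^2}{(T+1)^2}+c_2\frac{\sigma^2}{\lambda(T+1)}$ & $(288,2451)$ & $(3,197)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}
\paragraph{STORM without average smoothness.}
The only earlier proof of these results that we know is that of \citet{jiang}. For nonconvex objectives, they study a shifted iterate. For convex objectives, they build an SGD companion and keep it near STORM by nonexpansiveness or contraction of the gradient step. They then compare the minima of its expected gaps over consecutive stepsize blocks and transfer the result back to STORM. The choice $\beta=O(1/T)$ pays for this transfer. We keep their schedules and their second-moment bound on the error, which we reprove. None of the other steps is needed here.

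\paragraph{Correlated gradient errors.}
Comparing the current iterate with an earlier one in order to weaken a dependence is a familiar device. \citet{duchi} use it for mixing data, and \citet{defossez} use it for heavy-ball momentum. Lemma~\ref{lem:cov} is an instance of this idea. For STORM it is especially simple, because the conditional mean of every future error is known exactly. We combine it with standard SGD tools: the descent argument of \citet{ghadimi}, the one-step inequality at the new iterate used by \citet{lan}, and the linear weights of \citet{lacoste}.

\paragraph{The last iterate of SGD.}
The comparison of successive suffix averages comes from \citet{shamir}; see \citet{orabona} and \citet{defazio} for weighted versions. Halving the stepsize on shrinking blocks is due to \citet{jain}. Linear decay was shown to remove the logarithmic factor by \citet{zamani}, \citet{defazio} and \citet{liu}. Our Lemma~\ref{lem:suffix} applies the suffix technique after identifying the halving schedule as a rounded linear decay. \citet{condat}, extending work of Grimmer and Shen, obtain exact last-iterate bounds from a Moreau-envelope potential. These results assume exact or conditionally unbiased gradients. Using one of them for the companion would shorten the argument of \citet{jiang}, but the coupling and the transfer would remain. Our proof invokes none of them.

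\section{Assumptions}\label{sec:ass}
The hypotheses are those of \citet{jiang}, with the two convexity conditions written as one.

\begin{assumption}[Smoothness]\label{a:smooth}
The gradient $\nabla F$ is $L$-Lipschitz, and $F^*=\inf F>-\infty$.
\end{assumption}

\begin{assumption}[Oracle]\label{a:oracle}
At every $x$, $\E_\xi g(x,\xi)=\nabla F(x)$ and $\E_\xi\norm{g(x,\xi)-\nabla F(x)}^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Convexity with modulus $\lambda\ge0$]\label{a:convex}
The infimum is attained at a point $x^*$, and for all $x,y$,
\[
 F(y)\ge F(x)+\ip{\nabla F(x)}{y-x}+\tfrac\lambda2\norm{y-x}^2.
\]
\end{assumption}

Put $\Delta_t=\E[F(x_t)-F^*]$ and $R=\norm{x_0-x^*}$. When $\lambda>0$, put $\kappa=L/\lambda\ge1$. Assumption~\ref{a:smooth} gives the standard inequality
\begin{equation}
 F(y)\le F(x)+\ip{\nabla F(x)}{y-x}+\tfrac L2\norm{y-x}^2,
 \label{eq:upper}
\end{equation}
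and hence $\Delta_0\le LR^2/2$ when $x^*$ exists.

\section{Convergence without Average Smoothness}\label{sec:main}
Let $e_t=d_t-\nabla F(x_t)$ be the estimation error. An SGD proof discards $\E\ip{e_t}{\nabla F(x_t)}$ or $\E\ip{e_t}{x_t-x^*}$. For STORM these terms need not vanish, and we estimate them directly. Define
\[
 r_t=\bigl(\E\norm{x_{t+1}-x_t}^2\bigr)^{1/2},\qquad
 v=\sigma\sqrt{\frac{1+\beta}{1-\beta}},\qquad
 \bs=\frac v{1-\beta}.
\]
The quantity $\bs^2=(1+\beta)\sigma^2/(1-\beta)^3$ will play the role of the variance. It increases with $\beta$ and equals $\frac{75}{32}\sigma^2$, $\frac92\sigma^2$ and $12\sigma^2$ at $\beta=\frac15$, $\frac13$ and $\frac12$, respectively.

\begin{lemma}[Covariance estimate]\label{lem:cov}
Under Assumptions~\ref{a:smooth} and~\ref{a:oracle}, $\E e_t=0$ and $\E\norm{e_t}^2\le v^2$. For every $K$-Lipschitz map $h:\R^d\to\R^d$ and all $0\le p\le n\le t+1$,
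\begin{equation}
 \bigl|\E\ip{e_t}{h(x_n)-h(x_p)}\bigr|\le Kv\sum_{j=p}^{n-1}\beta^{t-j}r_j.
 \label{eq:cov}
\end{equation}
If $p=0$, then $h(x_0)$ may be replaced by any deterministic vector.
\end{lemma}

\paragraph{Core of the analysis.}
Write $h(x_n)-h(x_p)$ as a sum of increments. The $j$th increment is known once $\xi_j$ is drawn, and at that time $e_t$ has conditional mean $\beta^{t-j}e_j$. Cauchy--Schwarz then bounds each term. We use $h=\nabla F$ for nonconvex objectives and $h(x)=x$ for convex ones.

\subsection{Nonconvex Objectives}
\begin{theorem}\label{thm:nc}
Under Assumptions~\ref{a:smooth} and~\ref{a:oracle}, let $T\ge1$, $\beta\in[0,1)$ and $\eta_t=\eta\le1/(2L)$. Then
\[
 \frac1T\sum_{t=0}^{T-1}\E\norm{\nabla F(x_t)}^2\le\frac{2\Delta_0}{\eta T}+L\eta\bs^2.
\]
\end{theorem}

\paragraph{Remark.}
This is the bound in Theorem 3 of \citet{jiang}. For $\beta\le1/2$ and $\Delta_0,\sigma>0$, the choice $\eta=\min\{1/(2L),\sqrt{\Delta_0/(6L\sigma^2T)}\}$ makes it at most $4L\Delta_0/T+4\sigma\sqrt{6L\Delta_0/T}$. For an independent index $I$ uniform on $\{0,\dots,T-1\}$, Jensen's inequality then gives
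\[
 \E\norm{\nabla F(x_I)}=O\bigl((L\Delta_0/T)^{1/2}+(L\Delta_0\sigma^2/T)^{1/4}\bigr).
\]
If $\sigma=0$, the choice $\eta=1/(2L)$ leaves only the first term.

\subsection{Convex Objectives}
Lemma~\ref{lem:cov} implies that STORM obeys the usual summed inequality of SGD, with a modified variance.

\begin{lemma}\label{lem:sum}
Under Assumptions~\ref{a:smooth}--\ref{a:convex}, let $\eta_t\le1/(2L)$ and $0\le p\le n$. Take either $u=x_p$, or $p=0$ and $u=x^*$, and put $D_t=\E\norm{x_t-u}^2$. Suppose that deterministic weights $w_t>0$ satisfy
\begin{equation}
 (1-\beta)\sum_{t=j}^{n-1}\beta^{t-j}w_t\le Cw_j\qquad(p\le j<n).
 \label{eq:weights}
\end{equation}
Then
\begin{equation}
 \sum_{t=p}^{n-1}w_t\,\E[F(x_{t+1})-F(u)]
 \le\sum_{t=p}^{n-1}w_t\left(\frac{(1-\lambda\eta_t)D_t-D_{t+1}}{2\eta_t}+C^2\bs^2\eta_t\right).
 \label{eq:sum}
\end{equation}
\end{lemma}

\paragraph{The stepsize schedule.}
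Fix $T\ge1$ and put $N=T+1$. \citet{jiang} multiply a base stepsize by
\[
 \theta_t=2^{-i}\quad\text{for }U_i\le t<U_{i+1},\qquad
 U_i=N-\lfloor N/2^i\rfloor\quad(0\le i\le\lfloor\log_2N\rfloor+1).
\]
Since $N-t$ is an integer, $U_i\le t<U_{i+1}$ is equivalent to $N/2^{i+1}<N-t\le N/2^i$. Thus $\theta_t$ is the linear decay $(N-t)/N$, rounded up to a power of two. It is nonincreasing, and
\begin{equation}
 \frac{N-t}N\le\theta_t<\frac{2(N-t)}N,\qquad
 \theta_t=1\ \text{ for }t<U_1,\qquad \frac N2\le U_1\le T.
 \label{eq:theta}
\end{equation}
We need nothing else about the blocks. For $0\le p<T$, define the suffix sums and averages
\[
 S_p=\sum_{t=p}^{T-1}\eta_t,\qquad A_p=\frac1{S_p}\sum_{t=p}^{T-1}\eta_t\Delta_{t+1}.
\]
In particular, $A_{T-1}=\Delta_T$.

\begin{lemma}\label{lem:suffix}
Under Assumptions~\ref{a:smooth}--\ref{a:convex}, let $\eta_t=\theta_t\gamma_t$, where $0<\gamma_0\le1/(2L)$ and $1/\gamma_t=1/\gamma_0+\alpha t$ for some $\alpha\ge0$. For $0\le p\le n<T$,
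\begin{gather}
 A_0\le\frac{R^2}{2S_0}+\bs^2\eta_0,\qquad A_p\le\Delta_p+\bs^2\eta_p,
 \label{eq:start}\\
 A_n\le A_p+8\bs^2\gamma_p.
 \label{eq:suffix}
\end{gather}
\end{lemma}

The lemma covers both constant and harmonic base stepsizes. The constant case gives the following result.

\begin{theorem}\label{thm:cv}
Under Assumptions~\ref{a:smooth}--\ref{a:convex}, let $T\ge1$, $\beta\in[0,1)$ and $\eta_t=\theta_t\eta$ with $0<\eta\le1/(2L)$. The weighted mean $\bar x_T^\eta=\sum_{t=0}^T\eta_tx_t/\sum_{t=0}^T\eta_t$ satisfies
\begin{equation}
 \E[F(\bar x_T^\eta)-F^*]\le\frac{3R^2}{2\eta(T+1)}+\eta\bs^2.
 \label{eq:cv-mean}
\end{equation}
If $z_T$ is the last iterate $x_T$ or the uniform mean $(T+1)^{-1}\sum_{t=0}^Tx_t$, then
\begin{equation}
 \E[F(z_T)-F^*]\le\frac{5R^2}{4\eta(T+1)}+9\eta\bs^2.
 \label{eq:cv-last}
\end{equation}
\end{theorem}

\paragraph{Remark.}
Theorem 6 of \citet{jiang} takes $\beta=1/(T+2)\le1/3$. Then $\bs^2\le\frac92\sigma^2$, which gives the constants in Table~\ref{tab}. For $R,\sigma>0$, their stepsize $\eta=\min\{1/(32L),\,2R/(\sigma\sqrt{41(T+1)})\}$ yields $O(LR^2/T+\sigma R/\sqrt T)$ for all three outputs. For $\sigma=0$, $\eta=1/(32L)$ yields $O(LR^2/T)$. These rates now hold uniformly over $\beta\le1/2$.

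\subsection{Strongly Convex Objectives}
In this subsection, Assumptions~\ref{a:smooth}--\ref{a:convex} hold with $\lambda>0$, and
\begin{equation}
 s\ge4\kappa,\qquad 0\le\beta\le\frac12,\qquad \gamma_t=\frac2{\lambda(t+s+1)}.
 \label{eq:sc}
\end{equation}

\begin{theorem}[Weighted mean]\label{thm:sc-mean}
Under \eqref{eq:sc}, let $\eta_t=\gamma_t$ for $t<T$, and put $W_T=\sum_{t=0}^T(t+s)=(T+1)(T+2s)/2$. Then
\begin{equation}
 \frac1{W_T}\sum_{t=0}^T(t+s)\Delta_t
 \le\frac{3\lambda s^2R^2}{4(T+1)(T+2s)}+\frac{6\bs^2}{\lambda(T+2s)}.
 \label{eq:sc-mean}
\end{equation}
The right side also bounds the expected gaps of $\bar x_T=W_T^{-1}\sum_{t=0}^T(t+s)x_t$ and of $x_I$, where $I$ is drawn independently with $\Pr(I=t)=(t+s)/W_T$.
\end{theorem}

\begin{theorem}[Last iterate]\label{thm:sc-last}
Under \eqref{eq:sc}, let $T\ge1$ and $\eta_t=\theta_t\gamma_t$. Then
\[
 \E[F(x_T)-F^*]\le\frac{3\lambda s^2R^2}{(T+1)^2}+\frac{84\bs^2}{\lambda(T+1)}.
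\]
\end{theorem}

\paragraph{Remark.}
Theorems 7 and 8 of \citet{jiang} take $\beta=1/(T+s+1)\le1/5$. Then $6\bs^2\le15\sigma^2$ and $84\bs^2\le197\sigma^2$. Since $s\ge4$, we also have $\frac34s^2\le s(s-1)$ and $T+2s\ge T+s+1$. Both of their theorems follow, with the constants in Table~\ref{tab}.

\section{Conclusion}
The bias of the STORM estimator can be charged to the steps that the algorithm has already taken. The standard SGD arguments then apply to the actual iterates, with $\bs^2$ in place of $\sigma^2$. This proves all the guarantees of \citet{jiang} that do not assume average smoothness, and it shows that $\beta$ need not shrink with the horizon.

\appendix
\section{Proof of Lemma~\ref{lem:cov}}
Let $\cF_j$ be the $\sigma$-field generated by $\xi_0,\dots,\xi_j$, so that $e_j$ and $x_0,\dots,x_{j+1}$ are $\cF_j$-measurable. With $\zeta(x,\xi)=g(x,\xi)-\nabla F(x)$, the recursion \eqref{eq:storm} gives $e_0=\zeta(x_0,\xi_0)$ and
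\[
 e_{t+1}=\beta e_t+\bigl[\zeta(x_{t+1},\xi_{t+1})-\beta\zeta(x_t,\xi_{t+1})\bigr].
\]
Given $\cF_t$, the bracket has mean zero and, by Minkowski's inequality, second moment at most $(1+\beta)^2\sigma^2=(1-\beta^2)v^2$. Hence $\E\norm{e_{t+1}}^2\le\beta^2\E\norm{e_t}^2+(1-\beta^2)v^2$. By induction,
\[
 \E\norm{e_t}^2\le v^2,\qquad \E e_t=0,\qquad \E[e_t\mid\cF_j]=\beta^{t-j}e_j\quad(j\le t).
\]
Since $\nabla F$ is Lipschitz, each $x_t$ is then square integrable, so all expectations in this paper are finite. Conditioning the $j$th increment on $\cF_j$ gives
\[
 \E\ip{e_t}{h(x_n)-h(x_p)}=\sum_{j=p}^{n-1}\beta^{t-j}\,\E\ip{e_j}{h(x_{j+1})-h(x_j)}.
\]
Cauchy--Schwarz proves \eqref{eq:cov}. The last assertion follows from $\E e_t=0$. \qed

\section{Proof of Theorem~\ref{thm:nc}}
Put $\ell=L\eta\le1/2$, $b=\beta/(1-\beta)$, $G_t=(\E\norm{\nabla F(x_t)}^2)^{1/2}$ and $c_t=\E\ip{e_t}{\nabla F(x_t)}$. By \eqref{eq:upper},
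\begin{equation}
 \frac{\Delta_{t+1}-\Delta_t}\eta
 \le-(G_t^2+c_t)+\frac\ell2(G_t^2+2c_t+v^2)
 \le-\Bigl(1-\frac\ell2\Bigr)G_t^2+|c_t|+\frac\ell2v^2.
 \label{eq:descent}
\end{equation}
Lemma~\ref{lem:cov} with $h=\nabla F$, $p=0$ and $n=t$ gives $|c_t|\le Lv\sum_{j<t}\beta^{t-j}r_j$. Since $r_j\le\eta(G_j+v)$ and $\sum_{i\ge1}\beta^i=b$,
\[
 \sum_{t<T}|c_t|\le\ell\sum_{j<T}bv(G_j+v)\le\frac\ell2\sum_{j<T}\bigl(G_j^2+(b^2+2b)v^2\bigr).
\]
Sum \eqref{eq:descent} over $t<T$, and use $\Delta_T\ge0$ and $(1+b)v=\bs$:
\[
 (1-\ell)\sum_{t<T}G_t^2\le\frac{\Delta_0}\eta+\frac\ell2T\bs^2.
\]
The theorem follows because $1-\ell\ge1/2$. \qed

\section{Proof of Lemma~\ref{lem:sum}}
Apply \eqref{eq:upper} and Assumption~\ref{a:convex}, both expanded at $x_t$:
\[
 F(x_{t+1})-F(u)\le\ip{\nabla F(x_t)}{x_{t+1}-u}+\frac L2\norm{x_{t+1}-x_t}^2-\frac\lambda2\norm{x_t-u}^2.
\]
Substitute $\nabla F(x_t)=(x_t-x_{t+1})/\eta_t-e_t$, and use $L\le1/(2\eta_t)$ and the identity
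\[
 2\ip{x_t-x_{t+1}}{x_{t+1}-u}=\norm{x_t-u}^2-\norm{x_{t+1}-u}^2-\norm{x_{t+1}-x_t}^2.
\]
Take expectations and bound $|\E\ip{e_t}{x_{t+1}-u}|$ by Lemma~\ref{lem:cov} with $h(x)=x$. For $t\ge p$, this gives
\[
 \E[F(x_{t+1})-F(u)]\le\frac{(1-\lambda\eta_t)D_t-D_{t+1}}{2\eta_t}-\frac{r_t^2}{4\eta_t}+v\sum_{j=p}^t\beta^{t-j}r_j.
\]
Multiply by $w_t$ and sum over $p\le t<n$. After exchanging the order of summation, \eqref{eq:weights} shows that the last two terms contribute at most
\[
 \sum_{j=p}^{n-1}w_j\Bigl(C\bs r_j-\frac{r_j^2}{4\eta_j}\Bigr)\le C^2\bs^2\sum_{j=p}^{n-1}w_j\eta_j.
\]
This proves \eqref{eq:sum}. \qed

\section{Proof of Lemma~\ref{lem:suffix}}
The stepsizes are nonincreasing, so $w_t=\eta_t$ satisfies \eqref{eq:weights} with $C=1$. Apply Lemma~\ref{lem:sum} on $p\le t<T$ with $\lambda=0$, which is valid for every convex $F$. The distances telescope, and $\sum_{t=p}^{T-1}\eta_t^2\le\eta_pS_p$. The choices $u=x^*$ (with $p=0$) and $u=x_p$ give the two bounds in \eqref{eq:start}.

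For $t\le T-2$, the second of these bounds, taken at $t+1$, yields
\[
 S_tA_t=\eta_t\Delta_{t+1}+S_{t+1}A_{t+1}\ge S_tA_{t+1}-\bs^2\eta_t\eta_{t+1}.
\]
Put $k=N-t$. By \eqref{eq:theta},
\[
 \eta_t\eta_{t+1}\le\frac{4k(k-1)}{N^2}\gamma_t\gamma_{t+1},\qquad
 S_t\ge\frac{2+3+\dots+k}N\gamma_T\ge\frac{k(k-1)}{2N}\gamma_T.
\]
Therefore
\begin{equation}
 A_{t+1}-A_t\le\frac{8\bs^2\gamma_t\gamma_{t+1}}{N\gamma_T}.
 \label{eq:increment}
\end{equation}
Finally, $\sum_{t=p}^{T-1}\gamma_t\gamma_{t+1}=(T-p)\gamma_p\gamma_T$. This is clear for $\alpha=0$. For $\alpha>0$, it follows from $\alpha\gamma_t\gamma_{t+1}=\gamma_t-\gamma_{t+1}$ and $\gamma_p-\gamma_T=\alpha(T-p)\gamma_p\gamma_T$. Summing \eqref{eq:increment} over $p\le t<n$ proves \eqref{eq:suffix}. \qed

\section{Proof of Theorem~\ref{thm:cv}}
We have $\eta\Delta_0\le R^2/4$, and $S_0\ge\eta N/2$ by \eqref{eq:theta}. By convexity, the expected gap of a mean of iterates is at most the corresponding mean of the $\Delta_t$.

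\emph{The weighted mean.} By $\eta_{t+1}\le\eta_t$ and \eqref{eq:start},
\[
 \sum_{t=0}^T\eta_t\Delta_t\le\eta\Delta_0+S_0A_0\le\tfrac34R^2+\eta\bs^2S_0.
\]
Dividing by $\sum_{t=0}^T\eta_t\ge S_0$ proves \eqref{eq:cv-mean}.

\emph{The last iterate.} Lemma~\ref{lem:suffix} with $\gamma_t=\eta$ and $p=0$ gives
\[
 A_n\le B:=\frac{R^2}{\eta N}+9\eta\bs^2\qquad(0\le n<T).
\]
In particular, $\Delta_T=A_{T-1}\le B$.

\emph{The uniform mean.} With the convention $1/\eta_{-1}=0$, exchanging the order of summation gives
\[
 \sum_{t=0}^{T-1}(\Delta_{t+1}-B)=\sum_{n=0}^{T-1}\Bigl(\frac1{\eta_n}-\frac1{\eta_{n-1}}\Bigr)S_n(A_n-B)\le0.
\]
Hence $N^{-1}\sum_{t=0}^T\Delta_t\le B+R^2/(4\eta N)$, which completes the proof of \eqref{eq:cv-last}. \qed

\section{Proof of Theorems~\ref{thm:sc-mean} and~\ref{thm:sc-last}}
Condition \eqref{eq:sc} implies $s\ge4$ and $\gamma_t\le1/(2L)$.

\begin{proof}[Proof of Theorem~\ref{thm:sc-mean}]
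Apply Lemma~\ref{lem:sum} with $p=0$, $n=T$, $u=x^*$ and $w_t=t+s+1=2/(\lambda\eta_t)$. Condition \eqref{eq:weights} holds with $C=6/5$, because
\[
 (1-\beta)\sum_{i\ge0}\beta^i(w_j+i)=w_j+\frac\beta{1-\beta}\le w_j+1\le\frac65w_j.
\]
The $t$th summand on the right of \eqref{eq:sum} is
\[
 \frac\lambda4\bigl(w_t(w_t-2)D_t-w_t^2D_{t+1}\bigr)+\frac{2C^2\bs^2}\lambda
 \le\frac\lambda4\bigl((t+s)^2D_t-(t+s+1)^2D_{t+1}\bigr)+\frac{3\bs^2}\lambda.
\]
The distances telescope. Adding $s\Delta_0\le sLR^2/2\le\lambda s^2R^2/8$, we obtain
\[
 \sum_{t=0}^T(t+s)\Delta_t\le\frac38\lambda s^2R^2+\frac{3T\bs^2}\lambda.
\]
Division by $W_T$ proves \eqref{eq:sc-mean}. Its left side equals $\E[F(x_I)-F^*]$, and it bounds $\E[F(\bar x_T)-F^*]$ by convexity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc-last}]
Lemma~\ref{lem:suffix} applies with $\alpha=\lambda/2$. Since $\Delta_T=A_{T-1}$ and $\eta_p\le\gamma_p$, it gives
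\[
 \Delta_T\le\Delta_p+9\bs^2\gamma_p\le\Delta_p+\frac{18\bs^2}{\lambda(p+s)}\qquad(0\le p\le T),
\]
where the case $p=T$ is trivial. Put $n=U_1$ and average over $0\le p\le n$ with weights $(p+s)/W_n$. We have $\eta_t=\gamma_t$ for $t<n$, so \eqref{eq:sc-mean} holds with horizon $n$. Hence
\[
 \Delta_T\le\frac{3\lambda s^2R^2}{4(n+1)(n+2s)}+\frac{(6+36)\bs^2}{\lambda(n+2s)}.
\]
The bound $n\ge(T+1)/2$ finishes the proof.
\end{proof}

\end{document}
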